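# Quantum theory from the detection of cause-effect relations

Claude

*Autonomous unpublished manuscript*

## Abstract

How quickly an experimenter can discover that one variable influences another depends on the laws of physics. When a perfect causal link between $d$-level systems is tested against uniform noise, the error decays at the rate $\log d$ in classical theory and $2\log d$ in quantum theory. Both rates are the logarithm of the dimension of the state space. Chiribella and Ebler, who found them, suggested that a principle about causal hypotheses might underlie quantum theory. Here we give such a principle: for every system, the lowest detection rate over all noise states is the logarithm of the dimension, and exactly one noise state attains it. Within the convex-cone framework of finite-dimensional causal theories, we prove that the principle holds if and only if the theory is complex quantum theory, possibly with superselection rules. Local tomography, the symmetries of the state space and the availability of all positive effects are derived. We also construct theories outside the principle in which one query identifies, without error, which of two variables receives a given input unchanged.

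## Introduction

Causal relations are established by intervening on one variable and watching the others. The available interventions are set by the physical theory, and so is the number of trials needed to reach a conclusion. Chiribella and Ebler [1] showed that quantum theory doubles the rate at which the error decays in two basic tasks: detecting a causal link, and identifying the effect of a variable (see also [2]). They noticed that the classical and quantum rates both equal the logarithm of the dimension of the state space. Their paper ends with three questions. Does the dimension govern the rate in general? Can other theories do better? Could the ability to distinguish causal hypotheses be one of the principles of quantum theory?

The last question belongs to the programme of deriving quantum theory from operational requirements [3–5]. The lists of requirements have recently become short. Quantum theory follows from local tomography together with self-steering and continuous transitivity on pure states [6], or together with purification [7]. Quantum theory with superselection rules follows from local tomography together with Bayesian retrodiction [8]. Other recent characterisations appear in [9, 10]. In Refs. [6–8], local tomography is a separate postulate, and the remaining postulates assert that certain states or transformations exist. An error rate appears to carry much less information. It is one asymptotic number, and it does not specify the strategy or the auxiliary systems that achieve it.

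Here we answer the three questions for finite-dimensional causal theories. First, in every locally tomographic theory, the rate of detecting a link against the central state is at most the logarithm of the dimension. Second, no such bound holds for identifying the effect when the mechanism is known. Third, quantum theory with superselection rules is characterised by its rates of link detection alone. This is our main result, and it determines the states, the measurements, the tensor product and the transformations.

The proofs rest on an identity from convex geometry. It expresses the gap between an experiment and the dimension bound as a distance from the infinitesimal symmetries of the state cone. If the cone has too few symmetries, the noise can be biased without helping the experimenter.

## Results

*Theories and causal hypotheses.* We use the convex-cone form of the framework of operational-probabilistic theories [11]. A theory has a collection of systems, closed under composition $(A,B)\mapsto AB$ and including a trivial system. For each pair of systems it has a convex cone of unnormalised transformations. Transformations include identities and swaps, and compose bilinearly in sequence and in parallel. Closed circuits evaluate to non-negative numbers. Transformations that agree in all closed circuits are identified.

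The states of $A$ form a cone $C_A$ spanning a real vector space $V_A$, and its effects form a cone $E_A\subseteq V_A^*$. Throughout the paper, a *theory* has the following properties.

1. **Finite dimension.** The dimension $K_A=\dim V_A$ is finite and non-zero, and the cones $C_A$ and $E_A$ are closed.
2. **Causality.** Each system has a deterministic effect $u_A$, with $u_{AB}=u_A\otimes u_B$. For every effect $f$, there is $\lambda>0$ such that $\lambda u_A-f$ is an effect.
3. **Normalisation.** A finite family $\{T_x\}$ of transformations from $A$ to $B$ is a test exactly when $\sum_x u_B\circ T_x=u_A$. A channel is a test with one outcome.

The normalised states form a compact convex set $\Omega_A$. We write $\chi_A$ for its centroid with respect to Lebesgue measure. The effect cone may be smaller than the dual cone $C_A^*$. A theory is *locally tomographic* if $V_{AB}=V_A\otimes V_B$ for all systems. We do not assume this property.

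Consider a black box whose input and output are of type $A$. Under one hypothesis there is a perfect causal link, and the box is the identity channel $I$. Under the other there is no link, and the box is the channel

$$\mathcal N_\sigma(x)=u_A(x)\,\sigma ,$$

which ignores its input and emits a given noise state $\sigma\in\Omega_A$.

A strategy inserts $N$ uses of the box into an arbitrary circuit, with arbitrary auxiliary systems, and ends with a guess. Let $q(T_1,\dots,T_N)$ be the probability of guessing "link" when the slots contain the channels $T_1,\dots,T_N$. The minimum error probability and the detection rate are

$$p_A(N,\sigma)=\inf_q\frac{1-q(I,\dots,I)+q(\mathcal N_\sigma,\dots,\mathcal N_\sigma)}2,\qquad R_A(\sigma)=\liminf_{N\to\infty}\frac{-\log p_A(N,\sigma)}N. \tag{1}$$

In Ref. [1] the mechanism of the link is unknown. To cover this case, replace $I$ by a reversible channel $U$, and take the worst case over $U$ before optimising the strategy. We call the resulting rate $R^{\rm unk}_A(\sigma)$. Clearly $R^{\rm unk}_A\le R_A$.

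*The dimension bound.* Our first result explains why the dimension appears.

**Theorem 1.** *In every locally tomographic theory, for every system $A$ and every $N$,*

$$p_A(N,\chi_A)\ge\frac1{2K_A^N}. \tag{2}$$

*In particular, $R^{\rm unk}_A(\chi_A)\le R_A(\chi_A)\le\log K_A$.*

No symmetry of the state space is needed. The bound is attained by classical systems, where $K_A=d$, using a fixed input. It is attained by quantum systems, where $K_A=d^2$, using maximally entangled inputs.

*A principle on causal hypotheses.* In classical and quantum theory, uniform noise hides a link better than any other noise. A bias makes some outputs rare, and the experimenter can choose inputs for which a link would produce those outputs. We take this observation, together with the value of the rate, as a principle.

> **Causal Detection Principle.** For every system $A$,
>
> (i) the minimum of the detection rate over all noise states exists and equals $\log K_A$;
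>
> (ii) exactly one noise state attains the minimum.

Both quantities in clause (i) are operational. The number $K_A$ counts the probabilities needed to specify an unnormalised state [3].

*Derivation of quantum theory.* We call a theory *quantum with superselection rules* if its systems can be assigned algebras $\mathcal A=\bigoplus_jM_{d_j}(\mathbb C)$ in the following way. The states and effects are all the positive elements, paired by the trace. Composite systems are described by the tensor product of algebras. The transformations are all the completely positive maps. Classical systems are those with all $d_j=1$, and ordinary quantum systems are those with one block. We do not require every algebra to occur.

**Theorem 2.** *For every theory, the following are equivalent.*

*(a) The Causal Detection Principle holds for the rate $R$.*

*(b) The Causal Detection Principle holds for the rate $R^{\rm unk}$.*

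*(c) The theory is quantum with superselection rules.*

*When these conditions hold, $\chi_A=\bigoplus_j(d_j/K_A)\mathbb 1_j$, and*

$$R_A(\sigma)\ge R_A^{\rm unk}(\sigma)\ge\log K_A+D(\chi_A\|\sigma), \tag{3}$$

*where $D$ is the quantum relative entropy.*

The derivation has four steps. Clause (i), applied to two copies of a system, gives local tomography. Clause (ii) then forces all positive effects to be allowed. It also forces the state cone to be *homogeneous*, meaning that its linear automorphisms act transitively on its interior. Comparing the cones of $A$ and $AA$ produces the complex numbers. Finally, the consistency of composites fixes the tensor product and the transformations. The first two steps are in Methods, and the last two are in Appendices A and B.

The algebra $\bigoplus_jM_{d_j}(\mathbb C)$ has dimension $\sum_jd_j^2$, and its largest set of perfectly distinguishable states has $\sum_jd_j$ elements. The speedup of Ref. [1] therefore identifies the systems without superselection rules.

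**Corollary.** *Assume the Causal Detection Principle, and let $d$ be the maximum number of perfectly distinguishable states of $A$. Then*

$$\log d\le\min_\sigma R_A(\sigma)\le2\log d .$$

*The first inequality is an equality exactly when $A$ is classical. The second is an equality exactly when $A$ is an ordinary quantum system.*

*Super-quantum advantages.* The other task of Ref. [1] is to decide which of two outputs is the effect of the input. For a known mechanism, the two hypotheses are

$$x\mapsto x\otimes\sigma\qquad\text{and}\qquad x\mapsto\sigma\otimes x. \tag{4}$$

In quantum theory with maximally mixed noise, the error is at least $1/(4d^{2N})$ [1]. This limitation does not follow from the dimension.

**Theorem 3.** *For every $n\ge2$ there is a locally tomographic theory with a system $A$ whose state space is the $n$-dimensional Euclidean ball, such that*

*(a) for every $\sigma\in\Omega_A$, one query distinguishes the hypotheses (4) without error;*

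*(b) clause (i) of the principle holds for the rate $R$ on every system. In particular, $\min_\sigma R_A(\sigma)=\log(n+1)$.*

The construction is in Appendix D. A ball has only two perfectly distinguishable states, so part (b) gives an unbounded advantage over a qubit. This is a causal counterpart of hyperdense coding [12], the candidate proposed in Ref. [1]. Part (a) holds even for $n=3$, where $A$ has exactly the states and effects of a qubit.

*Both clauses are needed.* Consider the rate $R$. The theories of Theorem 3 satisfy clause (i) and are not quantum. Quantum theory on real Hilbert spaces has a unique hardest noise for every system, but its minimum rate is $2\log d$, while its dimension is $d(d+1)/2$ (Appendix C). The same example shows that Theorem 1 needs local tomography.

## Discussion

Within the stated framework, the rates at which causal links can be detected determine the formalism of quantum theory. The complex numbers are selected because two copies of a system can at most double the rate, and so can at most square the dimension. The continuous symmetries of the state cone are selected because every bias in the noise must be useful to the experimenter.

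The result also restricts alternatives to quantum theory. Suppose that a locally tomographic theory is not quantum with superselection rules. Our proof shows that one of its systems has a whole segment of noise states against which the error is at least $1/(2K_A^N)$ for every $N$. This applies to theories with stronger correlations than quantum theory, and also to theories obtained by restricting the quantum states or effects.

Our principle concerns the detection of a link. We do not know whether the identification of the effect supports a similar characterisation. Theorem 3 shows that such a characterisation could not start from a universal dimension bound for known mechanisms. Infinite-dimensional systems, and the stability of Theorem 2 under small violations of the principle, also remain open.

## Methods

*Local tomography from the principle.*

**Proposition 1.** *Clause (i), for either rate, implies local tomography.*

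*Proof.* Let $\sigma$ be a hardest noise for a system $X$. A strategy with $N$ slots of type $XX$ is also a strategy with $2N$ slots of type $X$. Moreover, $\mathcal N_{\sigma\otimes\sigma}=\mathcal N_\sigma\otimes\mathcal N_\sigma$, and $U\otimes U$ is reversible whenever $U$ is. For either version of the task, this gives

$$p_X(2N+1,\sigma)\le p_X(2N,\sigma)\le p_{XX}(N,\sigma\otimes\sigma).$$

Hence

$$\log K_{XX}\le R_{XX}(\sigma\otimes\sigma)\le2R_X(\sigma)=\log K_X^2 .$$

The natural map $V_X\otimes V_X\to V_{XX}$ is injective, because product effects separate its domain. So product states span $V_{XX}$.

Now take $X=AB$, and discard the two middle systems of $ABAB$. This maps $V_{XX}$ onto $V_{AB}$, and sends product states to product states. Hence product states span $V_{AB}$. ∎

*A boundary formula.* A cone is *proper* if it is closed, convex, pointed and has non-empty interior. For a proper cone $C\subset V$, let $\mathrm{Aut}(C)$ be its group of linear automorphisms, and let

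$$\mathfrak{aut}(C)=\{Y: e^{tY}C=C\text{ for all }t\in\mathbb R\}$$

be its Lie algebra. We write $\operatorname{tr}$ for the trace of a linear map on $V$. We will use that the stabiliser of an interior point $x$ is compact, since it preserves the convex body $(C-x)\cap(x-C)$.

**Lemma 1.** *Let $C$ be a proper cone of dimension $K$, let $u$ be interior to $C^*$, and let $\chi$ be the centroid of $\Omega=C\cap\{u=1\}$.*

*(a) There is a seminorm $\|\cdot\|_C$ on the linear maps of $V$, with kernel $\mathfrak{aut}(C)$, such that*

$$K\,u(P\chi)-\operatorname{tr}P=\|P\|_C\qquad\text{whenever }PC\subseteq C. \tag{5}$$

*(b) A map $Y$ lies in $\mathfrak{aut}(C)$ if and only if $f(Yx)=0$ for all $x\in C$ and $f\in C^*$ with $f(x)=0$.*

Part (b) is due to Schneider and Vidyasagar [13]. It comes out of the same argument.

*Proof.* The case $K=1$ is trivial. Otherwise set $n=K-1$, and choose coordinates $(t,z)\in\mathbb R\oplus\mathbb R^n$ with $u(t,z)=t$ and $\chi=(1,0)$. Regard $\Omega$ as a convex body in $\mathbb R^n$, of volume $|\Omega|$. Almost every $y\in\partial\Omega$ has a unique outer unit normal $\nu$. Define

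$$x_y=(1,y),\qquad f_y(t,z)=t\,\nu\cdot y-\nu\cdot z .$$

Then $x_y\in C$, $f_y\in C^*$ and $f_y(x_y)=0$. The divergence theorem gives the boundary integrals

$$\int\nu\cdot y\,dS=n|\Omega|,\qquad\int\nu\,dS=0,\qquad\int y\,\nu^{\mathsf T}dS=|\Omega|\,\mathbb 1_n,$$

$$\int y\,(\nu\cdot y)\,dS=(n+1)\int_\Omega y\,dy=0 .$$

These are the four blocks of the identity between linear maps

$$\frac1{|\Omega|}\int_{\partial\Omega}x_y\,f_y(\cdot)\,dS=\begin{pmatrix}n&0\\0&-\mathbb 1_n\end{pmatrix}=K\,\chi\,u(\cdot)-I. \tag{6}$$

Define

$$\|Y\|_C=\frac1{|\Omega|}\int_{\partial\Omega}|f_y(Yx_y)|\,dS .$$

If $PC\subseteq C$, then $f_y(Px_y)\ge0$. Multiplying (6) by $P$ and taking the trace gives (5).

Suppose that $Y\in\mathfrak{aut}(C)$, and take $x,f$ as in (b). The function $t\mapsto f(e^{tY}x)$ is non-negative and vanishes at zero, so $f(Yx)=0$. This condition in turn implies $\|Y\|_C=0$.

Finally, suppose that $\|Y\|_C=0$. The vector field $x\mapsto Yx$ is then tangent to $\partial C$ almost everywhere. For every smooth, compactly supported function $\varphi$, a change of variables and the divergence theorem give

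$$\frac d{dt}\int_{e^{tY}C}\varphi\,dx=e^{t\operatorname{tr}Y}\int_C\operatorname{div}\big[\varphi(e^{tY}x)\,Yx\big]\,dx=0 .$$

Thus $e^{tY}C$ and $C$ agree up to a null set. Both are closed convex sets with interior, so they are equal. This identifies the kernel and proves (b). ∎

*Proof of the dimension bound.* Assume local tomography, so that transformations are linear maps and parallel composition is their tensor product. Fix a system $A$ and drop its subscript. Define the convex set

$$S=\{\sigma\in V:\ u(\sigma)=1,\ \ \operatorname{tr}P\le K\,u(P\sigma)\text{ for every transformation }P\text{ from }A\text{ to }A\}.$$

**Lemma 2.** *Every state $\sigma\in S$ satisfies $p(N,\sigma)\ge1/(2K^N)$.*

*Proof.* Fill all slots of a strategy except one with channels. As a function of the channel $T$ in the remaining slot, the probability of guessing "link" has the form $e[(I_Z\otimes T)\omega]$. Here $Z$ is an auxiliary system, and $\omega$ and $e$ are a state and an effect of $ZA$.

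Rewire $\omega$ and $e$ as in a teleportation protocol [14]. That is, apply $e$ to the $Z$ part of $\omega$ together with a new input of type $A$, and output the $A$ part of $\omega$. This circuit is a transformation $P$ of the theory. If $\omega=\sum_az_a\otimes x_a$ and $e=\sum_bg_b\otimes f_b$, then

$$P=\sum_{a,b}g_b(z_a)\,x_a\,f_b(\cdot),\qquad e[(I_Z\otimes T)\omega]=\operatorname{tr}(PT).$$

Since $\sigma\in S$, we have $\operatorname{tr}(P\mathcal N_\sigma)=u(P\sigma)\ge\operatorname{tr}P/K$. So replacing $I$ by $\mathcal N_\sigma$ in one slot reduces $q$ by a factor of at most $K$.

Write $q_1=q(I,\dots,I)\le1$, and replace the slots one at a time. The error is at least $(1-q_1+K^{-N}q_1)/2\ge K^{-N}/2$. ∎

Every transformation preserves $C$, so Lemma 1 gives $\chi\in S$. This proves Theorem 1. The closest precedent we know is the bound $1/K$ on the probability of teleportation, proved in Ref. [11] for locally tomographic theories with purification.

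*Homogeneity from the uniqueness of the hardest noise.* The next proposition is the central step. Homogeneity has previously been derived from steering [15], and from purification by an argument using centroids and infinitesimal automorphisms [7]. Here the automorphisms are forced by the kernel of the seminorm in (5).

**Proposition 2.** *Assume local tomography. Suppose that, for one of the two rates, $\chi_A$ is the only state of $A$ with rate at most $\log K_A$. Then $E_A=C_A^*$, and the group*

$$H_A=\{g\in\mathrm{Aut}(C_A):\ g\otimes I\in\mathrm{Aut}(C_{AA})\}$$

*acts transitively on the interior of $C_A$.*

*Proof.* The centroid lies in the relative interior of $\Omega$. If $S$ contained a second point, then by convexity it would contain a segment of states through $\chi$. By Lemma 2, all of them would have rate at most $\log K$. Hence $S=\{\chi\}$.

Let $F=E^*$ be the dual of the effect cone. By causality, $u$ is interior to $E$. The cone $F$ is proper, and every transformation $P$ preserves it. Lemma 1 applied to $F$ shows that the centroid of $F\cap\{u=1\}$ belongs to $S$. This centroid is therefore $\chi$.

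Similarly, $P\otimes I$ preserves $C_{AA}$. If $\gamma$ is the first marginal of $\chi_{AA}$, Lemma 1 gives

$$\|P\otimes I\|_{C_{AA}}=K\,[K\,u(P\gamma)-\operatorname{tr}P].$$

So $\gamma\in S$, and $\gamma=\chi$. Consequently the seminorm

$$s(Y)=\tfrac13\Big(\|Y\|_C+\|Y\|_F+\tfrac1K\|Y\otimes I\|_{C_{AA}}\Big)$$

satisfies

$$s(P)=K\,u(P\chi)-\operatorname{tr}P \tag{7}$$

for every transformation $P$. Its kernel $\mathfrak h$ is the Lie algebra of the closed group $H=H_A\cap\mathrm{Aut}(F)$.

We claim that the functionals $u\circ Y$, with $Y\in\mathfrak h$, fill $V^*$. Otherwise there is $\delta\ne0$ with $u(Y\delta)=0$ for all $Y\in\mathfrak h$. Since $I\in\mathfrak h$, we have $u(\delta)=0$. The linear functional $Y\mapsto u(Y\delta)$ vanishes on the kernel of $s$. By finite dimensionality, $|u(Y\delta)|\le c\,s(Y)$ for some constant $c$. Equation (7) now gives

$$K\,u\big(P(\chi+\epsilon\delta)\big)-\operatorname{tr}P\ge(1-cK|\epsilon|)\,s(P)$$

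for every transformation $P$. Thus $\chi+\epsilon\delta\in S$ for small $\epsilon$, a contradiction. The claim follows, and so the orbit of $u$ under $H$ is open.

An open orbit of automorphisms in the interior of a proper cone is the whole interior. To see this, use the Thompson metric $\inf\{t\ge0:e^{-t}x\le y\le e^tx\}$, which is invariant and induces the usual topology on the interior [16]. By invariance, the orbit contains a ball of one fixed radius around each of its points. It is therefore both open and closed in the connected interior.

Apply this fact to the cones $C^*$ and $E$, both preserved by $H$. Their interiors both equal the orbit of $u$, so $E=C^*$.

Finally, the stabiliser of $\chi$ in $H$ is compact. Averaging $u$ over it gives a fixed interior point of $C^*$. The stabiliser of that point has codimension $K$ in $H$, so the stabiliser of $\chi$ has codimension at least $K$. The orbit of $\chi$ is therefore open, and equals the interior of $C$. ∎

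*Proof of Theorem 2.* Assume (a) or (b). Proposition 1 gives local tomography. By Theorem 1 and the principle, $\chi_A$ is the only state with rate at most $\log K_A$. So Proposition 2 applies to every system. Propositions 3 and 4 below then give (c).

Conversely, assume (c). Appendix C proves (3). The relative entropy in (3) is positive unless $\sigma=\chi_A$, and Theorem 1 gives equality at $\sigma=\chi_A$. This proves (a) and (b). ∎

## Appendix A: From homogeneous cones to complex matrices

Earlier arguments reach complex matrices from homogeneity and local tomography by also assuming self-duality [17] or transitivity on pure states [6]. Neither is available here, so we work directly with the structure of homogeneous cones.

### 1. Vinberg's structure theory

Let $C\subset V$ be a homogeneous proper cone. A linear group is *triangular* if it is upper triangular in some real basis. We use the following results of Vinberg [18, 19]. Ref. [20] reviews them in the language of T-algebras.

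**(V1)** The group $\mathrm{Aut}(C)$ is open in a real algebraic group. Suppose that $H\subseteq\mathrm{Aut}(C)$ is open in a real algebraic group and transitive on the interior of $C$. Then every maximal connected triangular subgroup of $H$ is simply transitive on that interior.

Let $T\subseteq\mathrm{Aut}(C)$ be a connected, triangular, simply transitive group, with Lie algebra $\mathfrak t$. There is a *normal decomposition* $V=\bigoplus_{1\le i\le j\le r}V_{ij}$ with the following properties. We write $V_{ji}=V_{ij}$ and $n_{ij}=\dim V_{ij}$.

**(V2)** Each $V_{ii}$ is spanned by a vector $c_i\in C$, and the corresponding coordinate functional $c_i^*$ lies in $C^*$. The sums $\sum_ic_i$ and $\sum_ic_i^*$ are interior to $C$ and $C^*$.

**(V3)** The maps $L_k$ that act on $V_{ij}$ as the scalars $(\delta_{ki}+\delta_{kj})/2$ span a Cartan subalgebra $\mathfrak a$ of $\mathfrak t$. Moreover, $\mathfrak t\,c_i=\bigoplus_{j\ge i}V_{ij}$.

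**(V4)** The spaces $V_{ij}$ with $i<j$ carry Euclidean norms and associative bilinear products $V_{ij}\times V_{jk}\to V_{ik}$, for $i<j<k$, with $|xy|=|x||y|$. These data determine $C$ up to linear isomorphism.

In particular,

$$i<j<k\ \text{ and }\ n_{ij},n_{jk}\ne0\quad\Longrightarrow\quad n_{ik}\ge\max\{n_{ij},n_{jk}\}. \tag{A1}$$

Every commuting family of diagonalisable elements of $\mathfrak t$ lies in a Cartan subalgebra, and Cartan subalgebras of a solvable Lie algebra are conjugate [21]. Moving the decomposition by an element of $T$, we may therefore assume that $\mathfrak a$ contains any given such family.

### 2. Comparing one copy with two

**Proposition 3.** *Assume local tomography, and suppose that the conclusions of Proposition 2 hold for $A$ and for $AA$. Then $C_A$ is isomorphic to a direct sum of cones of positive semidefinite complex matrices.*

*Proof.* Write $C=C_A$ and $\widehat C=C_{AA}$. Products of elements of $C$ lie in $\widehat C$. Since $E_A=C^*$, products of elements of $C^*$ lie in $\widehat C^*$.

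Both cones are homogeneous, so $H_A$ is open in a real algebraic group. By (V1) it contains a simply transitive triangular group $T$. Fix a normal decomposition for $T$.

The cone $\widehat C$ is invariant under the swap, so $T\otimes T$ is a connected triangular subgroup of $\mathrm{Aut}(\widehat C)$. Extend it to a maximal one, $\widehat T$. Choose a normal decomposition

$$V\otimes V=\bigoplus_{\alpha\le\beta}W_{\alpha\beta}$$

for $\widehat T$ whose Cartan subalgebra contains all the maps $L_i\otimes I$ and $I\otimes L_i$. Denote its distinguished vectors and maps by $\hat c_\alpha$ and $\widehat L_\alpha$.

*Step 1: the indices $\alpha$ are pairs.* The joint eigenspaces of the maps $L_i\otimes I$ and $I\otimes L_i$ are the spaces $V_{ij}\otimes V_{kl}$. Each $\hat c_\alpha$ lies in one of them.

The functional $(\sum_ic_i^*)\otimes(\sum_kc_k^*)$ dominates a positive multiple of every product of elements of $C^*$. It is therefore strictly positive on $\widehat C\setminus\{0\}$. It follows that each $\hat c_\alpha$ is proportional to some $c_i\otimes c_k$. Every pair occurs, because $c_i^*\otimes c_k^*$ is positive on the interior point $\sum_\alpha\hat c_\alpha$. We label the indices by pairs, $\alpha=(i,k)$.

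Comparing eigenvalues on the vectors $\hat c_\alpha$ gives $L_i\otimes I=\sum_k\widehat L_{(i,k)}$ and $I\otimes L_k=\sum_i\widehat L_{(i,k)}$. Hence $W_{(i,k)(j,l)}\subseteq V_{ij}\otimes V_{kl}$. Both families decompose $V\otimes V$, so

$$W_{(i,k)(j,k)}=V_{ij}\otimes V_{kk},\qquad W_{(k,i)(k,j)}=V_{kk}\otimes V_{ij}, \tag{A2}$$

$$W_{(i,k)(j,l)}\oplus W_{(i,l)(j,k)}=V_{ij}\otimes V_{kl}\qquad(i\ne j,\ k\ne l). \tag{A3}$$

If $i<j$ and $n_{ij}\ne0$, some $X\in\mathfrak t$ maps $c_i$ to a non-zero element of $V_{ij}$. Applying (V3) for $\widehat T$ to $X\otimes I$ and $I\otimes X$ gives

$$(i,k)<(j,k)\quad\text{and}\quad(k,i)<(k,j)\qquad\text{for all }k. \tag{A4}$$

*Step 2: the two summands in (A3) have equal dimension.* First we show that

$$\mathfrak{aut}(\widehat C)\subseteq\mathfrak{aut}(C)\otimes\mathfrak{aut}(C). \tag{A5}$$

Take $X\in\mathfrak{aut}(\widehat C)$, $y\in C$ and $g\in C^*$. If $x\in C$ and $f\in C^*$ satisfy $f(x)=0$, Lemma 1(b) gives $(f\otimes g)X(x\otimes y)=0$. By the same lemma, the map $x\mapsto(I\otimes g)X(x\otimes y)$ lies in $\mathfrak{aut}(C)$. Since the $y$ and $g$ span $V$ and $V^*$, we get $X\in\mathfrak{aut}(C)\otimes\mathrm{End}(V)$. Exchanging the factors proves (A5).

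Next let $\Pi_{ij}$ be the projection onto $V_{ij}$, and put $\theta_i(Y)=c_i^*(Yc_i)$. We claim that

$$\operatorname{tr}(\Pi_{ij}Y)=\frac{n_{ij}}2\,[\theta_i(Y)+\theta_j(Y)]\qquad\text{for all }Y\in\mathfrak{aut}(C). \tag{A6}$$

Both sides depend only on $Y_0=\sum_{p\le q}\Pi_{pq}Y\Pi_{pq}$. This is the component of $Y$ of weight zero under the adjoint action of $\mathfrak a$, so it lies in $\mathfrak{aut}(C)$. The identity holds for each $L_k$. The remainder $Y_0-\sum_k\theta_k(Y)L_k$ annihilates every $c_k$, and hence an interior point. It therefore generates a bounded group, and has zero trace on each invariant subspace. This proves (A6).

By (A5), we may apply (A6) to both tensor factors of $\widehat L_{(i,k)}$. For $i\ne j$ and $k\ne l$ this gives

$$\operatorname{tr}\big[(\Pi_{ij}\otimes\Pi_{kl})\widehat L_{(i,k)}\big]=n_{ij}n_{kl}/4 .$$

But $\widehat L_{(i,k)}$ acts as $1/2$ on the first summand of (A3), and as $0$ on the second. Therefore

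$$\dim W_{(i,k)(j,l)}=n_{ij}n_{kl}/2. \tag{A7}$$

*Step 3: every non-zero $n_{ij}$ with $i\ne j$ equals two.* Let $i<j$ and $n=n_{ij}\ne0$. Put $\alpha=(i,i)$, and let $\beta<\gamma$ be the pairs $(i,j)$ and $(j,i)$ in increasing order. By (A4), $\alpha<\beta<\gamma$. Equations (A2) and (A7) give

$$\dim W_{\alpha\beta}=\dim W_{\alpha\gamma}=n,\qquad\dim W_{\beta\gamma}=n^2/2 .$$

Then (A1) for $\widehat C$ gives $n\ge n^2/2$. Since $n^2/2$ is an integer, $n=2$.

*Step 4: the relation $n_{ij}\ne0$ is transitive.* Suppose that $n_{ij},n_{jk}\ne0$ and $n_{ik}=0$. By (A1), $j$ does not lie between $i$ and $k$. Assume first that $j<i,k$. By (A7), $W_{(i,j)(j,i)}\ne0$.

If $(j,i)<(i,j)$, apply (A1) to the chain $(j,i)<(i,j)<(i,k)$. It gives $W_{(j,i)(i,k)}\ne0$, although this space lies in $V_{ji}\otimes V_{ik}=0$. If $(i,j)<(j,i)$, the chain $(i,j)<(j,i)<(k,i)$ gives a non-zero subspace of $V_{ik}\otimes V_{ji}=0$. Both cases are impossible. For $j>i,k$, reverse all the inequalities.

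*Step 5: the products are complex multiplication.* The indices now split into classes. For $i\ne j$, we have $n_{ij}=2$ within a class and $n_{ij}=0$ between classes.

Relabel a class with at least two elements as $1,\dots,m$, in increasing order. Choose unit vectors $e_{i,i+1}\in V_{i,i+1}$, and let $e_{ij}=e_{i,i+1}\cdots e_{j-1,j}$. Identify each $V_{ij}$ with $V_{1m}$ by the isometry $x\mapsto e_{1i}\,x\,e_{jm}$, omitting empty factors. Identify $V_{1m}$ isometrically with $\mathbb C$, so that $e_{1m}=1$.

By associativity, each product in (V4) becomes a real-bilinear, norm-multiplicative product $*$ on $\mathbb C$ with unit $1$. The unit vector $\mathrm i*\mathrm i$ is orthogonal to $\mathrm i*1=\mathrm i$, so it equals $\pm1$. The value $+1$ would give $(1+\mathrm i)*(1-\mathrm i)=0$. Hence $*$ is complex multiplication.

These are the data of the cone of block-diagonal positive semidefinite complex matrices, with one block per class. By (V4), $C$ is that cone. ∎

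## Appendix B: Composite systems and transformations

This step follows familiar lines; compare Refs. [7, 17]. We use two standard facts about finite-dimensional C\*-algebras. A unital order isomorphism restricts on each simple block to an isomorphism or an anti-isomorphism [22]. A Jordan \*-homomorphism is the sum of a homomorphism and an anti-homomorphism, separated by a central projection of the algebra generated by its range [23].

**Proposition 4.** *Suppose that a theory is locally tomographic, that $E_A=C_A^*$ for every system, and that every $C_A$ is a direct sum of cones of positive semidefinite complex matrices. Then the theory is quantum with superselection rules.*

*Proof.* For each system, identify $E_A$ with the positive cone of an algebra $\mathcal A_A=\bigoplus_jM_{d_j}(\mathbb C)$. By homogeneity we may take $u_A=\mathbb 1$. For now, $\otimes$ denotes the parallel composition of the theory, extended complex-linearly.

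*Step 1: local effects commute.* Let $p\in\mathcal A_A$ and $q\in\mathcal A_B$ be rank-one projections. Suppose that $0\le h\le p\otimes q$. Inserting any state of $B$ into $h$ gives a multiple of $p$, and inserting any state of $A$ gives a multiple of $q$. So $h$ is proportional to $p\otimes q$, which is therefore extremal. Also $p\otimes q\le\mathbb 1$, and it takes the value $1$ on a product state. Hence $p\otimes q$ is a rank-one projection.

If $\sum_ip_i=\mathbb 1$ and $\sum_kq_k=\mathbb 1$ are rank-one resolutions, the projections $p_i\otimes q_k$ sum to $\mathbb 1$, and so are mutually orthogonal. By the spectral theorem, $f\mapsto f\otimes\mathbb 1$ and $g\mapsto\mathbb 1\otimes g$ are Jordan homomorphisms with commuting ranges, and $(f\otimes\mathbb 1)(\mathbb 1\otimes g)=f\otimes g$.

*Step 2: products of blocks are blocks.* Let $a\subseteq\mathcal A_A$ and $b\subseteq\mathcal A_B$ be blocks of sizes $d$ and $d'$. By Step 1 and local tomography, $\mathbb 1_a\otimes\mathbb 1_b$ is a central projection. It is a sum of $dd'$ rank-one projections, and it cuts out a subalgebra of dimension $(dd')^2$. This subalgebra must be a single block, which we call $ab$.

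The inclusion $a\to ab$ splits into a homomorphism and an anti-homomorphism. The separating projection commutes with the images of both $a$ and $b$, so it is $0$ or $\mathbb 1$. Call $a$ *nonclassical* if $d\ge2$. For such a block, put $\varepsilon(a\to ab)=+1$ if the inclusion is a homomorphism, and $-1$ otherwise. Define $\varepsilon(a\to ba)$ in the same way. Swaps also have a sign on each nonclassical block, and signs multiply under composition.

*Step 3: all signs can be made positive.* If there is no nonclassical block, there is nothing to prove. For nonclassical blocks, define

$$\eta(a,b)=\varepsilon(a\to ab)\,\varepsilon(b\to ab).$$

A swap or a further inclusion multiplies both factors by the same sign. So $\eta$ is symmetric, and it can be computed inside any larger composite. Computing inside $abc$ gives

$$\eta(a,b)\,\eta(b,c)\,\eta(a,c)=1 .$$

In particular, $\eta(a,a)=1$.

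Fix a nonclassical block $a_0$. Transpose the matrix representation of every block $a$ with $\eta(a_0,a)=-1$. Afterwards $\eta(a_0,a)=1$ for every nonclassical block of every system. For any block $b$, computing inside $a_0ab$ gives

$$\eta(a_0,a)=\eta(a_0,ab)\,\varepsilon(a\to ab).$$

So $\varepsilon(a\to ab)=1$, and likewise $\varepsilon(a\to ba)=1$. All local inclusions are now homomorphisms. Hence $\mathcal A_{AB}$ is the tensor product of the algebras $\mathcal A_A$ and $\mathcal A_B$.

*Step 4: transformations.* If $T$ is a transformation from $A$ to $B$, then $T\otimes I_A$ is positive. By Choi's criterion, $T$ is completely positive.

Conversely, let $\Phi$ be the sum, over the blocks of $A$, of the operators $\sum_{i,j}|ii\rangle\langle jj|$. It is both an unnormalised state and an unnormalised effect of $AA$. For any completely positive map $T$, the operator $(T\otimes I)\Phi$ lies in $C_{BA}$. Teleporting through this state with the effect $\Phi$ produces $T$. So $T$ is a transformation of the theory. ∎

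## Appendix C: Quantum theory satisfies the principle

We apply the strategy of Ref. [1] to each block, and evaluate it against arbitrary noise. Let $A$ have blocks of sizes $d_j$, so that $K=\sum_jd_j^2$. Write $\sigma=\bigoplus_j\sigma_j$. A reversible channel permutes blocks of equal size and conjugates each block by a unitary.

Take $N=nK$ probes, and assign $N_j=nd_j^2$ of them to block $j$. Let $\mathcal S_j\subseteq(\mathbb C^{d_j})^{\otimes N_j}$ be the subspace of $\mathsf{SU}(d_j)$-invariant vectors. It is spanned by products of singlets. For any matrix $X$, the operator $X^{\otimes N_j}$ therefore acts on it as the scalar $(\det X)^{nd_j}$. By the hook length formula, its dimension $m_j$ satisfies

$$\log m_j=N_j\log d_j+O(\log n),$$

as computed in Appendix B of Ref. [1].

Prepare the probes of block $j$ in a maximally entangled state between $\mathcal S_j$ and a reference. The reference fits in $N_j$ copies of $A$. For each permutation $\pi$ of the blocks that preserves their sizes, let $\Psi_\pi$ be the total state with the probes moved from block $j$ to block $\pi(j)$. These pure states are mutually orthogonal. Their number $\kappa$ does not depend on $n$.

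Guess "link" on the projector $\sum_\pi\Psi_\pi$. Every reversible mechanism produces one of the states $\Psi_\pi$, and is accepted with certainty. Without a link, the probes are in the state $\sigma^{\otimes N}$, and each reference is maximally mixed on a space of dimension $m_j$. The probability of acceptance is then

$$\sum_\pi\prod_j\frac{(\det\sigma_{\pi(j)})^{nd_j}}{m_j}=\kappa\prod_j\frac{(\det\sigma_j)^{nd_j}}{m_j}.$$

The minimum error is non-increasing in $N$, so multiples of $K$ suffice to bound the rate:

$$R_A^{\rm unk}(\sigma)\ge\frac1K\sum_j\big(d_j^2\log d_j-d_j\log\det\sigma_j\big)=\log K+D(\tau\|\sigma),\qquad\tau=\bigoplus_j\frac{d_j}K\mathbb 1_j .$$

At $\sigma=\chi_A$, Theorem 1 forces $D(\tau\|\chi_A)=0$. Hence $\chi_A=\tau$, which proves (3).

For a single block of size $d$, the state and the measurement can be chosen real. In real quantum theory we therefore have $R_A(\sigma)\ge2\log d+D(\mathbb 1/d\,\|\sigma)$. Every real strategy is also a complex one, so $R_A(\mathbb 1/d)\le2\log d$. The minimum rate is thus $2\log d$, attained only at $\mathbb 1/d$.

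## Appendix D: A theory that identifies the effect with one query

We specify generators and check that all closed networks are non-negative. Related constructions of theories with entanglement swapping appear in Refs. [12, 24].

*Step 1: the theory.* Let $V_A=\mathbb R\oplus\mathbb R^n$, with $n\ge2$. The basic states and effects are the vectors and covectors $(1,v)$ with $|v|\le1$. Put $\chi=(1,0)$ and $u=(1,0)$. Add one gate with two inputs and one output,

$$G\big[(t,v)\otimes(t',v')\big]=\Big(tt',\ \frac{t'v-tv'}n\Big).$$

Since $n\ge2$, it sends pairs of basic states to basic states.

Systems are words in $A$ and a dual system $\bar A$, with $V_{\bar A}=V_A^*$. Composites are tensor products of these spaces. The transformations form the closed convex cones generated by tensor networks of basic states, basic effects and gates $G$, in which wires may be bent. The deterministic effect of $\bar A$ is evaluation at $\chi$.

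Consider a closed network. Every vertex has at most one outgoing wire. So each connected component is either a tree ending in an effect, or one directed loop with trees feeding into it. A tree outputs a basic state, so components of the first kind are non-negative.

A loop without gates has the value $n+1$. A loop through $\ell\ge1$ gates is the trace of a block-triangular matrix with diagonal blocks $1$ and $\pm n^{-\ell}\mathbb 1_n$. Its value is

$$1\pm n^{1-\ell}\ge0 .$$

Thus all closed circuits are non-negative.

Product states and product effects span, so the theory is locally tomographic. The deterministic effect is interior to the cone generated by product effects, so the theory is causal. In a network whose only open wire is an output of type $A$, that wire is the root of a tree. Hence $\Omega_A$ is exactly the ball.

Let $\Phi$ be the state of $\bar AA$ given by a bent wire. It is normalised, since $u(\chi)=1$. Let $\mathrm{ev}$ be the unnormalised effect of $\bar AA$ given by the opposite bend. For every linear map $T$,

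$$\mathrm{ev}[(I\otimes T)\Phi]=\operatorname{tr}T .$$

*Step 2: identifying the effect.* Send the $A$ part of $\Phi$ through the box. Measure the reference and the two outputs with the effects

$$e_1=\tfrac12\,\mathrm{ev}\circ(I\otimes G),\qquad e_2=\tfrac12\,\mathrm{ev}\circ\big(I\otimes(G\circ\mathrm{SWAP})\big).$$

They form a test, because $G+G\circ\mathrm{SWAP}=2\chi\,(u\otimes u)$.

Under the first hypothesis in (4), outcome 2 has probability

$$\tfrac12\operatorname{tr}\big[x\mapsto G(\sigma\otimes x)\big]=\tfrac12\Big(1-\frac nn\Big)=0 .$$

Under the second hypothesis, the same expression is the probability of outcome 1. This proves Theorem 3(a).

*Step 3: detecting a link.* Let $K=n+1$. The identity

$$\mathcal N_\chi-\frac IK=\frac nK\,G(\chi\otimes\cdot)$$

shows that $u_{\bar A}\otimes u_A-\mathrm{ev}/K$ is an effect. So $\mathrm{ev}/K$ is one outcome of a two-outcome test.

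For an arbitrary system $X$, prepare a bent wire for each letter, and perform this test on each. Guess "link" only if every test gives the outcome $\mathrm{ev}/K$. A channel $T$ is then accepted with probability $\operatorname{tr}T/K_X$. This equals $1$ for the identity, and $1/K_X$ for every $\mathcal N_\sigma$.

Repeating the experiment gives $R_X(\sigma)\ge\log K_X$ for all $\sigma$. Theorem 1 gives equality at the centroid. This proves Theorem 3(b). ∎

## References

1. G. Chiribella and D. Ebler, Quantum speedup in the identification of cause-effect relations, Nat. Commun. **10**, 1472 (2019); arXiv:1806.06459.
2. G. Chiribella and Swati, Fast tests for probing the causal structure of quantum processes, arXiv:2004.08308.
3. L. Hardy, Quantum theory from five reasonable axioms, arXiv:quant-ph/0101012.
4. Ll. Masanes and M. P. Müller, A derivation of quantum theory from physical requirements, New J. Phys. **13**, 063001 (2011).
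5. G. Chiribella, G. M. D'Ariano and P. Perinotti, Informational derivation of quantum theory, Phys. Rev. A **84**, 012311 (2011).
6. H. Barnum, C. Ududec and J. van de Wetering, Self-duality and Jordan structure of quantum theory follow from homogeneity and pure transitivity, arXiv:2306.00362.
7. K. Nakahira, Two operational principles single out quantum theory, arXiv:2605.23217.
8. Bayesian retrodiction singles out quantum theory, arXiv:2612.22818.
9. L. J. Dmello, X. Xu, M.-O. Renou and D. Gross, An operational characterization of finite-dimensional quantum theory, arXiv:2610.03694.
10. Correlation without causation: quantum state spaces from Bayesian retrodiction, arXiv:2612.23175.
11. G. Chiribella, G. M. D'Ariano and P. Perinotti, Probabilistic theories with purification, Phys. Rev. A **81**, 062348 (2010).
12. S. Massar, S. Pironio and D. Pitalúa-García, Hyperdense coding and superadditivity of classical capacities in hypersphere theories, arXiv:1504.05147.
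13. H. Schneider and M. Vidyasagar, Cross-positive matrices, SIAM J. Numer. Anal. **7**, 508 (1970).
14. H. Barnum, J. Barrett, M. Leifer and A. Wilce, Teleportation in general probabilistic theories, arXiv:0805.3553.
15. H. Barnum, C. P. Gaebler and A. Wilce, Ensemble steering, weak self-duality, and the structure of probabilistic theories, Found. Phys. **43**, 1411 (2013).
16. A. C. Thompson, On certain contraction mappings in a partially ordered vector space, Proc. Amer. Math. Soc. **14**, 438 (1963).
17. H. Barnum and A. Wilce, Local tomography and the Jordan structure of quantum theory, Found. Phys. **44**, 192 (2014).
18. È. B. Vinberg, The theory of homogeneous convex cones, Tr. Mosk. Mat. Obs. **12**, 303 (1963), Chapters I–III.
19. È. B. Vinberg, The Morozov–Borel theorem for real Lie groups, Dokl. Akad. Nauk SSSR **141**, 270 (1961).
20. J. Gouveia, M. Ito and B. F. Lourenço, Faces of homogeneous cones and applications to homogeneous chordality, arXiv:2501.09581, Section 2.1.
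21. N. Bourbaki, *Lie Groups and Lie Algebras*, Chapter VII, §§2–3.
22. R. V. Kadison, Isometries of operator algebras, Ann. Math. **54**, 325 (1951).
23. E. Størmer, On the Jordan structure of C\*-algebras, Trans. Amer. Math. Soc. **120**, 438 (1965).
24. L. J. Dmello and D. Gross, Probabilistic theories stable under teleportation, arXiv:2603.21347.
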